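# Order-optimal buffering for multi-rate layered streaming over information centric networking

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information centric networking (ICN); Dynamic adaptive streaming; Multi-rate multicast; Online rounding; Treedepth

## Abstract

Two-stage designs for adaptive streaming over ICN first assign fractional rates, charging each link only the largest rate behind it. Each client then realizes its rate by alternating among video representations. The two stages need not agree, because clients that fetch a layer for different segments cannot be aggregated. We determine, up to constant factors, the backlog needed to make them agree when clients request whole layers of the same segments, in step, over a fixed tree.

With equal layers and no spare bandwidth, the optimal worst-case backlog lies between $1+\rho/2$ and $1+2\rho$ layers, where $\rho$ is a variant of treedepth. The upper bound is achieved online for arbitrary time-varying rates. The lower bound holds even for constant rates known in advance. With spare bandwidth of $\varepsilon\le 1/8$ layers per segment, the optimum is $\Theta(1+\min\{\rho,\log(1/\varepsilon)\})$, if rates are known $O(1/\varepsilon)$ segments ahead. In contrast, deterministic clients that see only their own time-varying rates need backlog $\Theta(1/\varepsilon)$ as $\varepsilon\to0$, even when there are only two of them.

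## 1. Introduction

Layered video suits ICN. A router merges identical *Interest* packets, so each layer of a segment crosses a link once, however many clients want it. Wang et al. (2020) build their algorithm DAOA on this fact. It works in two phases:

1) Flow control computes a real-valued rate for each client. On each link, a flow is charged the maximum of its downstream rates.

2) Each client runs a virtual queue algorithm, VQIA, which turns its own rates into a sequence of representations from a finite set.

For constant rates, the first phase reserves a maximum of averages, while the second generates an average of maxima. The latter can be larger. This raises the question studied here: **can the second stage deliver the allocated rates within the bandwidth that the first stage reserved, and how much buffering does that take?**

It can, and the cost is governed by the shape of the delivery tree. Stated for equal layers, in units of one layer of one segment, the contributions are as follows.

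(1) An online rule with at most one counter per node keeps every backlog at most $1+2\rho$, for all time-varying rates and with no spare bandwidth. The rank $\rho$ is at most $\log_2 n$ for $n$ clients, and it has the order of the treedepth when every router branches.

(2) On every tree, no schedule can guarantee less than $1+\rho/2$, even for constant rates. On the complete $f$-ary tree of height $h$, the optimum lies between $1+h(1-2^{1-f})$ and $1+h$.

(3) With spare bandwidth $0<\varepsilon\le1/8$ and lookahead $O(1/\varepsilon)$, the optimum is $\Theta(1+\min\{\rho,\log(1/\varepsilon)\})$ on every tree.

(4) Consider deterministic rules in which each client sees only its own rates, as in VQIA. With two or more clients and time-varying rates, they have no finite guarantee at $\varepsilon=0$. Their best guarantee is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.

Section 2 reviews earlier work. Sections 3 and 4 give the scenario and the model. Sections 5 and 6 present the algorithms and theorems, Section 7 compares topologies, and Section 8 concludes. The main proofs are in the appendices.

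## 2. Related work

### 2.1. Multi-rate delivery

Charging a link the largest downstream rate is standard in multi-rate multicast (Kar et al., 2002). Rubenstein et al. (1999) showed that fair fractional rates can be realized by coordinated joins and leaves, and that uncoordinated receivers waste bandwidth. The mismatch studied here is therefore their observation. Byers et al. (2002) coordinate receivers through synchronization points set by the sender. In ICN, Zhang et al. (2026) coordinate representations through an integer program for each decision period. To our knowledge, none of these works determines the backlog that exact rate delivery requires on a given tree.

### 2.2. Rounding and discrepancy

Suppose that the rates are constant and that the sets of segments receiving a layer must form a single chain under inclusion. This is a classical discrepancy problem. Schmidt (1972) proved the logarithmic lower bound, and Tijdeman and Voorhoeve (1981) studied sequences with bounded discrepancy at prescribed densities. Recently, Maga (2026) rounded every $n\times n$ doubly stochastic matrix to a permutation matrix with prefix error at most $\frac12\lceil\log_2 n\rceil$. That corresponds to a fixed chain with varying rates.

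The logarithmic order for a single chain is thus not new. A tree, however, requires nesting only along root-to-client paths. Chain lower bounds do not apply to it directly, and a star needs only constant backlog. Chain upper bounds do not apply directly either when the order of the clients' rates changes over time. Our results give matching orders for each individual tree.

Several ingredients are borrowed:

- Lemma 2 adapts the two-interval method of Schmidt and of Tijdeman and Wagner (1980).
- Our pivot orders are a rooted form of the Steiner-closed search trees of Bose et al. (2020), who also proved a factor-two height bound.
- Our rank adapts the recursive description of treedepth on trees by Dvořák et al. (2012).
- One-sided quotas on a hierarchy also appear in apportionment (Schmidt-Kraepelin et al., 2025).

## 3. Scenario description

Two clients share a link. The video has a base layer and one enhancement layer, each of bitrate 1. Both clients are allocated rate $3/2$, so the link reserves $3/2$.

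Suppose that one client requests the enhancement layer of the odd segments and the other requests that of the even segments. Each client receives exactly its rate. Yet the link carries 2 in every slot, and its queue grows without bound.

Here the clients could simply agree on the odd segments. With unequal rates, however, a slower client must use essentially a subset of a faster client's segments. A subset of an evenly spaced set usually cannot be evenly spaced, and the resulting bursts must be buffered. The issue is how these bursts accumulate over a tree.

## 4. Problem formulation

**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $T,\ h,\ n$ | Delivery tree, its height in edges, number of clients |
| $D=\{d_0<\dots<d_K\}$ | Bitrates of the representations, $K\ge1$ |
| $\delta,\ \Delta$ | Smallest and largest gap $d_{k+1}-d_k$ |
| $x_i(t),\ v_i(t)$ | Allocated rate and requested bitrate of client $i$ |
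| $X_u(t),\ V_u(t)$ | Reserved rate and load of link $u$ |
| $B,\ \varepsilon$ | Backlog bound and spare bandwidth |

### 4.1. First stage: reserved rates

We treat one flow. When several flows share a link, their bounds add. The flow uses a finite rooted tree $T$ whose leaves are the clients. Each node also stands for the link that feeds it, and the root stands for the provider's outgoing link.

In slot $t=1,2,\dots$, all clients request segment $t$, which has unit duration. The first stage supplies rates $x_i(t)\in[d_0,d_K]$. The second stage chooses a *schedule* $v_i(t)\in D$. Since representations consist of nested layers,

$$X_u(t)=\max_i x_i(t),\qquad V_u(t)=\max_i v_i(t),$$

where $i$ ranges over the clients in the subtree of $u$.

We allow arbitrary rate sequences. Each of them is an optimum of the flow control problem of Wang et al. (2020) for increasing utilities and link capacities $X_u(t)$.

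### 4.2. Second stage: feasible schedules

For a sequence $g$ and an interval $I$ of slots, write $g(I)=\sum_{t\in I}g(t)$. A schedule is *$(B,\varepsilon)$-feasible* if, for every finite interval $I$,

$$V_u(I)-X_u(I)\le B+\varepsilon|I|\quad\text{for every node }u,\tag{1}$$

$$x_i(I)-v_i(I)\le B\quad\text{for every client }i.\tag{2}$$

Constraint (1) says that a queue fed by $V_u(t)$ and served at rate $X_u(t)+\varepsilon$ never holds more than $B$. Every link is measured against the segment clock, so propagation delay and smoothing by upstream queues are not modeled. Constraint (2) says that no client falls more than $B$ behind its allocation. Both are measured in bits, whereas the queue in VQIA measures playback time.

Let $B^*(T,\varepsilon)$ be the infimum of all $B$ such that every rate sequence has a $(B,\varepsilon)$-feasible schedule.

Our lower bounds for constant rates remain true when (2) is weakened to

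$$\liminf_{N\to\infty} v_i([1,N])/N\ge x_i\quad\text{for every client }i.\tag{3}$$

They therefore bound the link queues themselves.

### 4.3. The rank of a tree

A *piece* is a connected set of nodes, and its *top* is its node nearest the root. A piece without clients has rank $-1$. For any other piece, put

$$\rho(P)=\max\Big\{0,\ \max_{e}\big(1+\min\{\rho(P'_e),\rho(P''_e)\}\big)\Big\},$$

where deleting the edge $e$ splits $P$ into $P'_e$ and $P''_e$.

Thus $\rho=\rho(T)$ is the largest number of rounds in which every current piece can be cut in two, with a client on each side. By induction, enlarging a piece cannot lower its rank, and $\rho\le\min\{h,\log_2 n\}$.

## 5. Algorithm design

### 5.1. Algorithm without spare bandwidth

A *pivot order* starts with the single piece $T$ at level 1. In each piece that contains a client, it selects and removes a node, the *pivot*. The remaining components are pieces of the next level. The *height* of the order is the largest level of a pivot.

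An *exit* of a piece is a node outside it whose parent is inside it. The order is *admissible* if every piece has at most one exit. In an admissible order, the pivot of a piece is an ancestor of its exit, since otherwise the component above the pivot would have two exits.

**Proposition 1.** *Every tree has an admissible order of height at most $\min\{1+2\rho,1+h\}$. If every non-leaf node has at least two children, the treedepth of $T$ lies between $1+\rho$ and $1+2\rho$.*

**Proof.** See Appendix A. □

For a pivot $u$, let $a=a(u)$ be the parent of the top of its piece, and let $b=b(u)$ be the exit of its piece. Both are pivots of smaller level when they exist. If $a$ does not exist, use a source with $X_a=v_a=d_K$ and $Q_a=0$. If $b$ does not exist, use $v_b=d_0$.

**Algorithm 1 (pivot queues).** Start with $Q_u(0)=0$. In slot $t$, process the pivots by increasing level and set

$$v_u(t)=\min\{v\in D:\ v\ge v_b(t),\ \ Q_u(t-1)+X_u(t)-v\le Q_a(t)+\Delta\},\tag{4}$$

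$$Q_u(t)=Q_u(t-1)+X_u(t)-v_u(t).\tag{5}$$

Every client $i$ is a pivot, and it requests $v_i(t)$.

### 5.2. Algorithm with spare bandwidth

Divide time into frames of $2^m$ slots. The *dyadic intervals* of a frame are the frame itself, its halves, their halves, and so on.

**Algorithm 2 (frame thinning).** For each frame $F$, process the nodes from the root down. Node $u$ copies its parent's vector of bitrates, and the root starts with $d_K$ in every slot. The node then lowers entries, one representation at a time, for as long as it can maintain

$$v_u(F)\ge X_u(F),\qquad v_u(I)>X_u(I)-\Delta\ \text{ for all dyadic }I\subseteq F.\tag{6}$$

This algorithm needs the rates of the whole frame in advance.

## 6. Main theoretical results

### 6.1. No spare bandwidth

**Theorem 1.** *With an admissible order of height $H$, Algorithm 1 is well defined and $(H\Delta,0)$-feasible for every rate sequence. Hence*

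$$B^*(T,0)\le\Delta\min\{1+2\rho,\ 1+h\}.$$

**Proof.** See Appendix B. □

**Theorem 2.** *For every tree and every $B<\delta(1+\rho/2)$, there are constant rates for which no schedule satisfies both (3) and (1) with $\varepsilon=0$. On the complete $f$-ary tree of height $h$, with $f\ge2$, the same holds for every $B<\delta\big(1+h(1-2^{1-f})\big)$.*

**Proof.** See Appendix C. □

For equal layers, the guarantee of Algorithm 1 is thus within a factor of four of the best offline guarantee, on every tree.

For constant rates, coordination also costs no long-run utility. Let $p$ be a concave nondecreasing utility, and let $\hat p$ interpolate it linearly between the points of $D$. By Jensen's inequality, a client with mean bitrate at most $x_i$ has mean utility at most $\hat p(x_i)$.

**Corollary 1.** *For constant rates, some $((1+2\rho)\Delta,0)$-feasible schedule gives every client long-run mean utility $\hat p(x_i)$.*

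**Proof.** For each $k$, run Algorithm 1 with representations $\{d_k,d_{k+1}\}$ and rates clipped to $[d_k,d_{k+1}]$. A client with $x_i\in(d_k,d_{k+1}]$ follows run $k$, and a client with $x_i=d_0$ requests $d_0$. If $X_u\in(d_k,d_{k+1}]$, the load of $u$ is at most its load in run $k$, where its reserved rate is still $X_u$. This gives feasibility. Each client uses at most two adjacent representations with mean $x_i$, which gives the utility. □

### 6.2. Spare bandwidth

**Theorem 3.** *(a) On every tree, Algorithm 2 is $\big((2m+2)\Delta,\ 2^{-m}\Delta\big)$-feasible for every rate sequence.*

*(b) Let $0\le k\le\rho$ be an integer and let $0\le\varepsilon\le 32^{-k}\delta/8$. There are constant rates for which (1) and (3) force $B\ge\delta(1/4+k/5)$.*

*Consequently, for $0<\varepsilon\le\delta/8$,*

$$B^*(T,\varepsilon)=\delta\cdot\Theta\big(1+\min\{\rho,\ \log(\delta/\varepsilon)\}\big),$$

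*with constants depending only on $\Delta/\delta$.*

**Proof.** See Appendix D. □

### 6.3. Independent clients

Call a rule *independent* if each sequence $v_i$ is a deterministic function of the sequence $x_i$ alone. The function may depend on the client and the tree, and it may read the client's future rates. VQIA, with any fixed parameters and tie-breaking, is independent.

**Theorem 4.** *Let $T$ have at least two clients and let $0\le\varepsilon\le\delta/2$. If an independent rule is $(B,\varepsilon)$-feasible for all rate sequences, then $\varepsilon>0$ and*

$$B\ge\frac{\delta^2}{16\varepsilon}-\frac{3\delta}{4}.$$

*Conversely, for every $\varepsilon>0$ an online independent rule achieves $B=3(d_K-d_0)\lceil\Delta/\varepsilon\rceil$.*

**Proof.** See Appendix E. □

### 6.4. Complexity analysis

In Algorithm 1, one upward pass per slot computes all $X_u(t)$. Each pivot stores one counter, reads three numbers from at most one ancestor and one descendant, and scans $D$. The total work per slot is $O(|T||D|)$. The decisions take $H$ successive rounds of messages, and a message may travel several hops.

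## 7. Comparison of topologies

Table 2 evaluates the theorems for equal layers and 4096 clients. The entries are proved bounds, not simulation results. In the last row $\rho=12$. The upper bound there comes from bisecting the line in 13 levels and then selecting the clients.

**Table 2.** Bounds on $B^*(T,0)/\Delta$.

| Topology | Lower bound | Upper bound |
|---|---|---|
| Star | $2-2^{-4095}$ | 2 |
| Complete 8-ary tree of height 4 | 4.96875 | 5 |
| Complete binary tree of height 12 | 7 | 13 |
| Line of 4096 routers, one client each | 7 | 14 |

With large fan-out, each hop costs almost exactly one layer. On a line, the cost is only logarithmic in the number of hops.

## 8. Conclusion

In the synchronous model, the maximum-rate accounting of multi-rate flow control can be honored with whole layers and no spare bandwidth. For a fixed set of representations, the necessary and sufficient backlog has order $1+\rho$. Deterministic clients that adapt separately cannot guarantee any finite backlog in this setting.

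Two questions remain open. One is the exact constant in front of $\rho$. The other is whether the $O(\log(1/\varepsilon))$ bound can be achieved without lookahead.

## Appendix A. Proof of Proposition 1

Always selecting the top of a piece creates no exits and gives height $1+h$.

Next, every piece $P$ of rank $k\ge0$ has a node $c$ such that all components of $P-c$ have rank at most $k-1$. Otherwise, let each node point along an edge toward a component of rank at least $k$. There are more nodes than edges, so some edge is chosen from both ends. Cutting it shows $\rho(P)\ge k+1$, a contradiction.

We show by induction that a piece of rank $k$ with at most one exit can be finished admissibly in $2k+2$ levels. If it has no exit and $k\ge0$, then $2k+1$ levels suffice. For $k=-1$ there is nothing to do. For $k\ge0$, take $c$ as above.

- If $P$ has no exit, select $c$.
- If $P$ has exit $b$, first select the lowest common ancestor $c'$ of $c$ and $b$, which lies in $P$. If $c'\ne c$, then $c$ lies in a resulting component without an exit. Select it there.

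Every piece created has at most one exit. The remaining pieces avoid $c$, so they have rank at most $k-1$ and need at most $2k$ further levels. Since $T$ has no exit, the height is at most $1+2\rho$.

We also record the following fact:

(∗) *In an admissible order, a node that is never selected has the same clients below it as some pivot.*

Indeed, its final piece contains no client, so every path from it down to a client passes through the unique exit.

Treedepth is the least height of an order that removes every node, with no restriction on exits. If every non-leaf node has at least two children, the argument for (∗) shows that our order removes every node. So the treedepth is at most $1+2\rho$. It is at least $1+\rho$ by induction, because the first node removed leaves one side of any given cut intact. □

## Appendix B. Proof of Theorem 1

We attach integers $\alpha_u,\beta_u\ge0$ to the pivots. The source has $\alpha=\beta=0$. For the analysis, a piece that lies below $a$ and has no exit receives a dummy exit $b$ with

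$$X_b=v_b=d_0,\qquad \alpha_b=\alpha_a-1,\qquad Q_b(t)=-\alpha_b\Delta\ \text{ for all }t.$$

For a pivot $u$, put $\alpha_u=\alpha_b+1$ and $\beta_u=\beta_a+1$. The source and the dummies obey (5). Moreover $X_b\le X_u\le X_a$, $Q_a(0)=0$ and $Q_b(0)\le\Delta$.

**Claim.** A piece of level $\ell$ with neighbors $(a,b)$ satisfies, at all times,

$$v_b\le v_a,\quad Q_b\le Q_a+\Delta,\quad Q_a\le\beta_a\Delta,\quad Q_b\ge-\alpha_b\Delta,\quad \alpha_b+\beta_a\le\ell-2.\tag{B.1}$$

This holds for $T$, where $\alpha_b=-1$ and $Q_b=\Delta$. Assume it for a piece with pivot $u$. We prove by induction on $t$ that

$$v_b\le v_u\le v_a,\qquad Q_b-\Delta\le Q_u\le Q_a+\Delta.\tag{B.2}$$

The queue inequalities hold at $t=0$. In slot $t$, the value $v_a(t)$ belongs to the set in (4), because $v_a(t)\ge v_b(t)$ and

$$Q_u(t-1)+X_u(t)-v_a(t)\le Q_a(t-1)+\Delta+X_a(t)-v_a(t)=Q_a(t)+\Delta.$$

So $v_u(t)$ exists, it lies between $v_b(t)$ and $v_a(t)$, and $Q_u(t)\le Q_a(t)+\Delta$. For the remaining inequality there are two cases.

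- If $v_u(t)=v_b(t)$, then $Q_u-Q_b$ changes by $X_u(t)-X_b(t)\ge0$.
- Otherwise, the next lower representation is at least $v_b(t)$, is at least $v_u(t)-\Delta$, and fails the queue test in (4). Hence $Q_u(t)>Q_a(t)\ge Q_b(t)-\Delta$.

This proves (B.2). Together with (B.1), it gives

$$-\alpha_u\Delta\le Q_u\le\beta_u\Delta,\qquad \alpha_u+\beta_u\le\ell.\tag{B.3}$$

The new pieces have neighbors $(a,u)$, or $(u,b)$, or $u$ and a new dummy. The queue of a new dummy is $(1-\alpha_u)\Delta\le Q_u+\Delta$. In all three cases the sum in (B.1) equals $\alpha_u+\beta_u-1\le(\ell+1)-2$, and the other inequalities follow from (B.1)–(B.3). The claim follows.

Next, $v_u\ge v_w$ whenever the pivot $u$ is a proper ancestor of the pivot $w$. We induct on the sum of their levels.

- If the level of $w$ is at least that of $u$, then $u$ is outside the piece of $w$. So $u$ is $a(w)$ or an ancestor of it, and $v_w\le v_{a(w)}\le v_u$.
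- Otherwise $w$ is outside the piece of $u$. So $w$ is $b(u)$ or a descendant of it, and $v_w\le v_{b(u)}\le v_u$.

Thus $V_u\le v_u$ for every pivot. By (5) and (B.3), $|v_u(I)-X_u(I)|\le H\Delta$ for every interval $I$. This gives (2), and it gives (1) at the pivots. By (∗), every other node has the same $X$ and $V$ as some pivot. □

## Appendix C. Proof of Theorem 2

Scale so that $\delta=1$. The rates are constant. Put

$$E_u(t)=V_u([1,t])-tX_u,\qquad t\ge0.$$

A *window of length $W$* is a set of times $J=\{s,\dots,s+W\}$. Write $\omega_u(J)=\max_J E_u-\min_J E_u$. The *upper* and *lower mean* of a sequence are the limit superior and limit inferior of its running averages.

**Lemma 1.** *Under (1) and (3), the upper mean over $s$ of $\omega_u([s,s+W])$ is at most $B+2\varepsilon W$.*

**Proof.** Let $y(0)=0$ and $y(t)=\max\{0,\,y(t-1)+V_u(t)-X_u-\varepsilon\}$. By (1), $0\le y\le B$. Writing $\zeta(t)\ge0$ for the unused service,

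$$V_u(t)-X_u=y(t)-y(t-1)+\varepsilon-\zeta(t).$$

Some client below $u$ has rate $X_u$, so by (3) the lower mean of $V_u$ is at least $X_u$. Hence $\zeta$ has upper mean at most $\varepsilon$. Finally,

$$\omega_u([s,s+W])\le B+\varepsilon W+\zeta([s+1,s+W]).\qquad\square$$

**Lemma 2.** *Let $w$ be a descendant of $u$, and put $\gamma=X_u-X_w$. Call slot $t$ a jump if $V_u(t)\ne V_w(t)$. Let $L=[s,s+W]$ and $L'=[s',s'+W]$ lie in a window $J$, with $s+W\le s'$. Then*

$$\omega_u(J)+\omega_w(J)\ge\omega_u(L)+\omega_u(L')+g,$$

*where one may take:*

*(a) $g=-\gamma(s'+W-s)$ in all cases;*

*(b) $g=1-\gamma(s'+W-s)$ if $(s+W,s']$ contains a jump;*

*(c) $g=\gamma(s'-s-W)$ if $(s,s'+W]$ contains no jump.*

**Proof.** Let $G=E_u-E_w$. Since $V_u\ge V_w$, the increment of $G$ is at least $1-\gamma$ at a jump and equals $-\gamma$ elsewhere. Let $E_u$ attain its minimum and maximum on $L$ at $p^-,p^+$, and on $L'$ at $r^-,r^+$. Write $S=\omega_u(L)+\omega_u(L')$. The left side of the lemma is at least each of

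$$E_u(r^+)-E_u(p^-)+E_w(p^+)-E_w(r^-)=S+G(r^-)-G(p^+),$$

$$E_u(p^+)-E_u(r^-)+E_w(r^+)-E_w(p^-)=S+G(p^-)-G(r^+).$$

The first expression gives (a) and (b). The second gives (c). □

**Rates from cuts.** Start with the piece $T$, of weight 1. A *cut* deletes an edge of a current piece so that both parts contain a client, and gives each part half the weight. Fix a sequence of cuts. Give each cut edge $e$ a number $\gamma_e>0$, choose $\gamma_0$ with $\sum_e\gamma_e\le\gamma_0\le1$, and set

$$x_i=d_0+\gamma_0-\sum_{e\text{ cut, above }i}\gamma_e.\tag{C.1}$$

If $u$ is the top of a piece at any stage, it is also the top of a final piece, which contains a client. So (C.1), with $u$ in place of $i$, gives $X_u$.

Consider a cut $e$ of a piece with top $u$, and let $w$ be the lower end of $e$. The two new tops are $u$ and $w$, and

$$\gamma_e\le X_u-X_w\le\gamma_e+\sum_{e'\text{ cut later in the upper part}}\gamma_{e'}.\tag{C.2}$$

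**Proof of the theorem.** Let there be $M$ cuts, and let the $j$-th cut split a piece of weight $\mu_j$. Fix an integer $q>10$. For $0\le j\le M$, put $\gamma_j=q^{-j-1}$ and $W_j=2q^{j+1}$. The $j$-th cut edge receives $\gamma_j$. Define

$$\Phi_j(J)=\sum_{P}\operatorname{weight}(P)\,\omega_{\operatorname{top}(P)}(J),$$

where $P$ ranges over the pieces after $j$ cuts. We claim that every window $J$ of length $W_j$ satisfies

$$\Phi_j(J)\ge\Big(1-\frac{10}q\Big)\Big(1+\frac12\sum_{i=1}^j\mu_i\Big).\tag{C.3}$$

For $j=0$, the root has reserved rate $d_0+1/q$. If its load is $d_0$ throughout $J$, then $E_{\rm root}$ falls by 2. Otherwise it has an increment of at least $1-1/q$.

For $j\ge1$, let $u,w$ be the tops of the two parts of cut $j$. By (C.2), $\gamma=X_u-X_w\in[\gamma_j,2\gamma_j]$. Write $J=[r,r+W_j]$ and $W=W_{j-1}$.

- Suppose there is a jump $t\in(r+W,\,r+W_j-W]$. Take $L=[t-1-W,t-1]$ and $L'=[t,t+W]$. Lemma 2(b) gives $g=1-\gamma(2W+1)\ge1-10/q$.
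- Otherwise, take $L=[r+W,r+2W]$ and $L'=[r+W_j-2W,\,r+W_j-W]$. Lemma 2(c) gives $g=\gamma(W_j-4W)\ge2-8/q\ge1$.

For every other top, $\omega(J)\ge\frac12(\omega(L)+\omega(L'))$. Therefore

$$\Phi_j(J)\ge\tfrac12\big(\Phi_{j-1}(L)+\Phi_{j-1}(L')\big)+\tfrac12\mu_jg,$$

which proves (C.3).

The weights sum to 1. Lemma 1 with $\varepsilon=0$ now gives

$$B\ge\Big(1-\frac{10}q\Big)\Big(1+\frac12\sum_{j=1}^M\mu_j\Big).$$

Cutting for $\rho$ complete rounds gives $\sum\mu_j=\rho$.

In the complete $f$-ary tree, instead detach $f-1$ children of the root one after another. These cuts have total weight $1+\frac12+\dots+2^{2-f}=2(1-2^{1-f})$. Repeat this at each child of the root within its own piece, and continue down the tree. The pieces treated at each depth have total weight 1, so $\sum\mu_j=2h(1-2^{1-f})$.

Taking $q$ large proves both statements. □

## Appendix D. Proof of Theorem 3

**(a)** The starting vector of a node satisfies (6), because its parent's reserved rates are at least its own. We claim that the final vector satisfies

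$$v_u(F)<X_u(F)+\Delta.\tag{D.1}$$

Suppose not. Then lowering one entry cannot violate the first condition of (6). If $v_u(t)=d_0$, the interval $I=\{t\}$ has $v_u(I)\le X_u(I)$. If $v_u(t)>d_0$, lowering this entry violates the second condition on some dyadic $I\ni t$. The decrease is at most $\Delta$, so again $v_u(I)\le X_u(I)$. The maximal dyadic intervals with this property therefore partition $F$. Summing over them gives $v_u(F)\le X_u(F)$, a contradiction.

A proper prefix or suffix of $F$ is a disjoint union of at most $m$ dyadic intervals. Any proper subinterval is a disjoint union of at most $2m$. Whole frames have no deficit, so $X_u(I)-v_u(I)\le2m\Delta$ for every interval $I$. This gives (2).

Taking complements in $F$ and using (D.1), the surplus $v_u-X_u$ is at most $(m+1)\Delta$ on a prefix or suffix. It is at most $(2m+1)\Delta$ on any subinterval, and at most $\Delta$ on a whole frame. Hence, for every interval $I$,

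$$v_u(I)-X_u(I)\le(2m+2)\Delta+2^{-m}\Delta|I|.$$

The vectors decrease down the tree, so $V_u\le v_u$, and (1) follows.

**(b)** We use the notation of Appendix C, with $\delta=1$. Cut for $k$ complete rounds. For $0\le j\le k$, put $W_j=32^j$ and $\gamma_j=1/(2W_j)$. Every edge cut in round $j$ receives $\gamma_j$, and the rates are given by (C.1).

Since $\sum_{r\ge1}2^{r-1}32^{-r}=1/30$, these rates are valid. By (C.2), each cut of round $j$ has

$$1/2\le\gamma W_j\le31/60,\qquad\text{where }\gamma=X_u-X_w.$$

Let $\phi_j$ be the lower mean, over $s$, of the average of $\omega_u([s,s+W_j])$ over the $2^j$ tops after round $j$. The root has reserved rate $d_0+1/2$, so $\phi_0\ge1/2$.

Fix a cut of round $j$. Let $L$ and $L'$ be the first and last windows of length $W=W_{j-1}$ in $J=[s,s+W_j]$. Call $s$ *bad* if one of the first $W$ or last $W$ slots of $(s,s+W_j]$ is a jump.

- If $s$ is not bad, Lemma 2(b) or 2(c) applies, and $g\ge\min\{29/60,\,15/32\}=15/32$.
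- If $s$ is bad, Lemma 2(a) gives $g\ge-31/60>15/32-1$.

By (1) and (3), $V_u-V_w$ has upper mean at most $\gamma+\varepsilon$. This also bounds the upper density of jumps. So the bad values of $s$ have upper density at most

$$2W(\gamma+\varepsilon)\le\frac1{16}\Big(\frac{31}{60}+\frac18\Big)<\frac1{16}.$$

The lower mean of $g$ is therefore at least $13/32>2/5$.

Sum Lemma 2 over the $2^{j-1}$ cuts of round $j$ and divide by $2^j$. Lower means of bounded sequences are superadditive and invariant under shifts, so $\phi_j\ge\phi_{j-1}+1/5$. By Lemma 1,

$$\frac12+\frac k5\le\phi_k\le B+2\varepsilon W_k\le B+\frac14.$$

For the final assertion, apply (b) with $k=\min\{\rho,\lfloor\log_{32}(\delta/(8\varepsilon))\rfloor\}$. The matching upper bound is the better of Theorem 1 and part (a) with $m=\lceil\log_2(\Delta/\varepsilon)\rceil$. □

## Appendix E. Proof of Theorem 4

We use the Poincaré–Miranda theorem (see Kulpa, 1997). Let $\Psi:[c,c']^M\to\mathbb R^M$ be continuous. Suppose that, for each $j$, $\Psi_j\le\kappa$ on the face $z_j=c$ and $\Psi_j\ge\kappa$ on the face $z_j=c'$. Then $\Psi(z)=(\kappa,\dots,\kappa)$ for some $z$.

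**Lower bound.** Scale so that $\delta=1$, and put $\ell=\lceil4B\rceil+2$. A vector $z\in[d_0,d_K]^M$ defines a rate sequence that equals $z_j$ on the $j$-th block of $\ell$ slots and $d_0$ after the last block.

Call $k$ the *index* of $d_k$. Let $N_j(z)$ be the sum of the indices requested by client 1 in block $j$ on input $z$. Define $N'_j(z)$ in the same way for client 2. Independence makes both well defined. The indices of two representations differ by at most the difference of their bitrates.

If $z_j=d_0$, then (1) at client 1 gives $N_j\le B+\ell/2$. If $z_j=d_K$, then (2) gives $N_j\ge K\ell-B\ge\ell-B$. The interval $[B+\ell/2,\ \ell-B]$ has length at least 1, so it contains some $\kappa\in\mathbb Z+\frac12$.

Let $\Psi$ interpolate $N$ multilinearly from a grid of mesh at most $\eta$. The face inequalities are preserved, so $\Psi(z)=(\kappa,\dots,\kappa)$ for some $z$. Since $N'(z)$ is an integer vector, $\|\Psi(z)-N'(z)\|_1\ge M/2$. By convexity of the norm, some corner $z'$ of the grid cell containing $z$ satisfies

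$$\|N(z')-N'(z)\|_1\ge M/2.$$

Give $z'$ to client 1, $z$ to client 2, and rate $d_0$ to all other clients. On $I=[1,M\ell]$, constraints (1) and (2) yield

$$\frac M2\le\sum_{t\in I}|v_1(t)-v_2(t)|\le2V_{\rm root}(I)-v_1(I)-v_2(I)\le\sum_{t\in I}|x_1(t)-x_2(t)|+2\varepsilon M\ell+4B.$$

The last sum is at most $\eta M\ell$. Letting $\eta\to0$ and then $M\to\infty$ gives $4\varepsilon\ell\ge1$. Since $\ell\le4B+3$, the lower bound follows.

**Upper bound.** The rule adapts the time-quantum idea of Rubenstein et al. (1999). Use blocks $I_1,I_2,\dots$ of $\ell=\lceil\Delta/\varepsilon\rceil$ slots. Fix a chain of vectors in $D^\ell$ from all $d_0$ to all $d_K$, in which each step raises one entry by one representation.

In block $I_j$, client $i$ plays the first vector whose sum is at least $x_i(I_{j-1})$, with the convention $x_i(I_0)=\ell d_0$. All vectors in the chain are comparable, so

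$$v_i(I_j)\ge x_i(I_{j-1}),\qquad V_u(I_j)<X_u(I_{j-1})+\Delta.$$

Any interval consists of a run of whole blocks and at most two partial blocks. Each partial block contributes an error of at most $\ell(d_K-d_0)$. Over the run, the one-block delay telescopes and contributes at most the same amount. The excess of $\Delta$ per block is covered by $\varepsilon\ell$. □
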